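\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rnd}{rnd}
\DeclareMathOperator{\artanh}{artanh}

\title{Smoothed Learning of Censored Markov Random Fields\\ up to the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A censored Markov random field (CMRF) is the marginal of a Markov random field on its observed nodes. We show that censored bounded degree Ising models in the tree uniqueness regime can be learned in total variation distance in polynomial time, once the biases of the observed nodes are randomly perturbed by a small constant. The algorithm returns a sampler, and it approximates the probability of every configuration within a factor $e^{\pm\epsilon}$. The graph, the signs of the interactions, and the number and placement of the hidden nodes are arbitrary and unknown. Beyond the uniqueness threshold the same problem is hard if one-way functions exist. We also show that the dependence of the exponent on the size of the perturbation is optimal, up to a constant, for statistical query algorithms.
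\end{abstract}

\newpage

\section{Introduction}

A bounded degree Markov random field can be learned in polynomial time when all of its nodes are observed~\cite{BMS,Bresler,VMLC,KlivansMeka}. Hidden nodes change the problem. Summing them out creates interactions of every order, the Markov blanket of a single node may be the entire observed set, and noisy parities can be embedded even at high temperature~\cite{BKM,MMS}.

For trees, the way around this obstacle is well understood. Mossel and Roch~\cite{MosselRoch} showed that latent tree models are as hard as noisy parity in general, but can be learned in polynomial time when their transition matrices are bounded away from singular. So the hard instances are degenerate. For graphs with cycles, the known algorithms instead restrict the structure of the model. They ask for well separated hidden nodes~\cite{BMS}, a locally treelike graph~\cite{AV}, ferromagnetic interactions with small Markov blankets~\cite{BKM,Goel}, or a single hidden layer~\cite{BreslerBuhai,GKK}.

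Moitra, Mossel and Sandon~\cite{MMS} removed all restrictions on the hidden nodes by asking only for a sampler. Consider Ising models with degree $d$ and edge weights at most $b$, where $bd<1/2$. For each fixed $\epsilon$, they learn to sample within earthmover distance $\epsilon n$ in polynomial time. The exponent grows as $\epsilon$ decreases, and the guarantee allows a constant fraction of the nodes to be modeled incorrectly. They asked whether polynomial time suffices for earthmover distance $o(n)$, or for small total variation distance. They obtained $o(n)$ on graphs of growing girth, and showed that for general graphs a \emph{proper} learner with this accuracy would learn sparse noisy parities.

This leaves open whether arbitrary censoring makes accurate learning hard for typical parameters, or only for degenerate ones, as on trees.

\subsection{Our Contributions}

We show that throughout the tree uniqueness regime $(d-1)\tanh b<1$, the hard instances are degenerate. An adversary chooses the graph, the parameters and the hidden nodes. The bias of each observed node is then perturbed independently by a small constant, once and for all. We learn the resulting distribution in time polynomial in $n$ and $1/\epsilon$, with multiplicative error $e^{\pm\epsilon}$ on every configuration. To our knowledge, no polynomial time guarantee in total variation was known for arbitrary censoring and interactions of both signs, at any fixed temperature, with or without perturbation. Two lower bounds show that the temperature range is sharp and that the perturbation is needed.

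The use of a random perturbation~\cite{ST} to expose parities is due to Kalai, Samorodnitsky and Teng~\cite{KST}; see also~\cite{MOS}. Under a perturbed product measure, the subsets of a heavy Fourier set are themselves fairly heavy, so the heavy sets can be grown one element at a time. Chandrasekaran and Klivans~\cite{CK} introduced the perturbation of the biases of a Markov random field. They learned juntas under such a field by conditioning on neighborhoods in its dependency graph, which must be sparse and either known or learned beforehand. A different way to avoid noisy parities, for fully observed fields, is to observe their dynamics~\cite{GMM}.

In our problem there is no product structure and no sparse dependency graph. The distribution under which we search is the very object we are trying to learn. The proof has three steps.
\begin{enumerate}
\item Below the uniqueness threshold, the discrete derivatives of every conditional log-odds are summable in a strong sense. This gives uniform approximations by polynomials of degree $O(\log n)$ with polynomially many terms. It remains to find these terms among $n^{\Theta(\log n)}$ candidates.
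\item We add the observed nodes one at a time. A coarse model of the first $m$ nodes serves as a reference measure, and we learn the density of the first $m+1$ nodes relative to it. The mean derivatives of this density have exactly unbiased estimators, although the reference is only approximate. They take the place of Fourier coefficients in the search.
\item A reference fitted to data depends on the perturbation, which would invalidate the anticoncentration argument behind the search. We therefore round the reference with a random offset. Its interactions then become a canonical function of the true interactions among the first $m$ nodes, and these do not depend on the biases of those nodes. The rounding also prevents errors from accumulating over the $n$ rounds.
\end{enumerate}
Random rounding was used to remove a dependence on earlier randomness by Saks and Zhou~\cite{SZ}, and it is a basic tool in replicable learning~\cite{ILPS}. The reweighting in the second step is related to interaction screening~\cite{VMLC}.

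\subsection{Terminology}

For $x\in\mathbb{R}^m$ and $T\subseteq[m]$, let $x_T$ and $x_{-T}$ be the restrictions of $x$ to $T$ and to its complement, and let $x^T=\prod_{i\in T}x_i$. We identify $f:\cube^m\to\mathbb{R}$ with its multilinear extension $\sum_T\hat f(T)x^T$. We write $\|f\|$ for the maximum of $|f|$ on $\cube^m$, which is also its maximum on $[-1,1]^m$. The derivatives of $f$ are
\[
\partial_Tf(x)=\sum_{U\supseteq T}\hat f(U)x^{U\setminus T}=2^{-|T|}\sum_{y\in\cube^T}y^Tf(y,x_{-T}).
\]
Thus $|\hat f(U)|\le\|\partial_Uf\|\le\|\partial_Tf\|\le\|f\|$ for $T\subseteq U$. Logarithms are natural, and $n\ge2$ throughout.

\begin{definition}
Let $M$ be a symmetric $N\times N$ matrix with zero diagonal and let $\theta\in\mathbb{R}^N$. The \emph{Ising model} with edge weights $M$ and biases $\theta$ gives $x\in\cube^N$ probability proportional to $\exp(\theta\cdot x+\frac12x\cdot Mx)$. Its marginal on the \emph{visible} vertices $[n]$ is a \emph{CMRF}. The CMRF is \emph{$(b,d)$-bounded} if every row of $M$ has at most $d$ nonzero entries, all $|M_{ij}|\le b$, and $|\theta_i|\le b$ for every visible $i$.
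\end{definition}

\begin{definition}
For a distribution $\mu$ on $\cube^n$ and $h\in\mathbb{R}^n$, let $\mu^h(x)\propto\mu(x)e^{h\cdot x}$. For $0<\sigma\le1$, a random vector $h$ is a \emph{$\sigma$-perturbation} if its coordinates are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$.
\end{definition}

The main example is the uniform distribution on $[-\sigma,\sigma]^n$. If $\mu$ is a CMRF, then $\mu^h$ is the CMRF obtained by adding $h$ to the visible biases.

\begin{definition}
A \emph{sequential model} is a distribution $\tilde\mu(x)=\prod_{m=0}^{n-1}\tilde p_m(x_{m+1}\mid x_{[m]})$, given by programs that compute the conditional probabilities $\tilde p_m$.
\end{definition}

A sequential model is both a generator and an evaluator in the sense of~\cite{KMRRSS}. Our time bounds cover the cost of running its programs. We treat real arithmetic as exact; inverse polynomial precision in the running time is enough everywhere.

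\subsection{Main Result}

The Ising model on the infinite $d$-regular tree, with edge weight $b$ and no bias, has its uniqueness threshold at $(d-1)\tanh b=1$. Our main theorem covers the whole range below this threshold.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $b>0$ satisfy $(d-1)\tanh b<1$. There are a constant $C=C(b,d)$ and an algorithm with the following property. Let $\mu$ be a $(b,d)$-bounded CMRF with $n$ visible vertices, let $h$ be a $\sigma$-perturbation, and let $\epsilon,\delta\in(0,1)$. Given $\sigma,\epsilon,\delta$ and independent samples from $\mu^h$, the algorithm runs in time
\[
\left(\frac{n}{\epsilon\delta}\right)^{C\log(2/\sigma)}.
\]
With probability at least $1-\delta$ over $h$, the samples and its own coins, it returns a sequential model $\tilde\mu$ such that
\[
e^{-\epsilon}\mu^h(x)\le\tilde\mu(x)\le e^{\epsilon}\mu^h(x)\qquad\text{for all }x\in\cube^n.
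\]
\end{theorem}

The algorithm is not told $h$, and its running time does not depend on the number of hidden vertices. The conclusion bounds the total variation distance and the KL divergence by $\epsilon$. For constant $\sigma$, taking $\epsilon=\delta=n^{-2}$ gives earthmover distance $o(1)$ in polynomial time. The guarantee also passes, with $2\epsilon$ in place of $\epsilon$, to the conditional distribution given any event, however rare.

Above the threshold the perturbation does not help, even if we only ask for one new sample.

\begin{theorem}\label{thm:hard}
Let $d\ge3$, $(d-1)\tanh b>1$ and $0\le\sigma\le1$, and let $h$ be uniform on $[-\sigma,\sigma]^n$. Let $A$ be an algorithm that receives $h$ and samples from $\mu^h$, runs in time polynomial in the total number of vertices, and outputs a point of $\cube^n$. Let $\tilde\mu$ be the law of its output conditioned on its input. If one-way functions exist, then there is a sequence of $(b,d)$-bounded CMRFs $\mu$, with $n\to\infty$ visible vertices and $n^{O(1)}$ vertices in total, such that
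\[
\E\big[TV(\tilde\mu,\mu^h)\big]=1-o(1).
\]
\end{theorem}

Hardness with no bound on the degrees or weights was proved in~\cite{MMS}. Risteski and Vuong~\cite{RV} proved that learning to sample is hard for fully observed Ising models just beyond the spectral threshold, even when the parameters are given. Neither result involves a perturbation.

Finally, Theorem~\ref{thm:sq} shows that the factor $\log(2/\sigma)$ in the exponent is necessary for statistical query algorithms, a class that includes ours. For $d\ge8$, $\epsilon=1/n$ and $1/n\le\sigma\le1/4$, the statistical query complexity of the problem in Theorem~\ref{thm:main} is $n^{\Theta(\log(1/\sigma))}$. With no perturbation it is $n^{\Omega(\log n)}$. These lower bounds apply to improper learners.

\section{Sparse Approximation at High Temperatures}

This section isolates the property of high temperature models that the algorithm uses. It is a summability condition on derivatives, in the spirit of complete analyticity~\cite{DS}. We derive it from Weitz's recursion~\cite{Weitz}; the passage from contraction of this recursion to analyticity is familiar from~\cite{LSS,ShaoSun}. We then obtain polynomial approximations by Barvinok's interpolation method~\cite{Barvinok}. Lemma~\ref{lem:comp}, Theorem~\ref{thm:regular} and Lemma~\ref{lem:sum} follow these known lines, and their proofs are in Appendix~\ref{app:decay}.

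\begin{definition}
A \emph{weight} is a nonnegative function $w$ on the nonempty subsets of $[m]$. It \emph{dominates} $f$ if $\|\partial_Tf\|\le w(T)$ for all $T\ne\emptyset$. For $0<\rho\le1$ and $0<q<1$, let
\[
D_{\rho,q}(w)=\sum_{T\ne\emptyset}\big(\rho^{|T|}w(T)\big)^q.
\]
We write $D_{\rho,q}(f)$ for the value of $D_{\rho,q}$ on the weight $T\mapsto\|\partial_Tf\|$.
\end{definition}

The functional $D_{\rho,q}$ is subadditive. If $D_{\rho,q}(w)\le L$, then $\sum_{1\le|T|\le k}w(T)^q\le L\rho^{-k}$. Hence, for $0<\eta\le1$,
\begin{align}
\#\{T:1\le|T|\le k,\ w(T)\ge\eta\}&\le L\rho^{-k}/\eta,\label{eq:count}\\
\sum_{1\le|T|\le k}\min(\eta,w(T))&\le L\rho^{-k}\eta^{1-q}.\label{eq:tail}
\end{align}

\begin{lemma}\label{lem:comp}
Let $w$ dominate $f$. Let $\Phi$ be smooth on an interval containing the range of $f$, with $|\Phi^{(j)}|\le c_j$ there for all $j\ge1$. Then $\Phi\circ f$ is dominated by
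\[
w'(T)=\sum_{\text{partitions }\pi\text{ of }T}c_{|\pi|}\prod_{A\in\pi}w(A),
\qquad\text{and}\qquad
D_{\rho,q}(w')\le\sum_{j\ge1}\frac{c_j^q}{j!}D_{\rho,q}(w)^j.
\]
\end{lemma}

\begin{definition}
Let $B\ge1$, $0<\rho\le1$ and $1/2\le q<1$. A strictly positive distribution $\mu$ on $\cube^n$ is \emph{$(B,\rho,q)$-regular} if $\|\partial_i\log\mu\|\le B$ for all $i$, and the functions
\[
\ell_m(x)=\frac12\log\frac{\mu(X_{m+1}=1\mid X_{[m]}=x)}{\mu(X_{m+1}=-1\mid X_{[m]}=x)}
\]
satisfy $D_{\rho,q}(\ell_m)\le1$ for all $0\le m<n$.
\end{definition}

\begin{theorem}\label{thm:regular}
Let $d\ge3$ and $(d-1)\tanh b<1$. There are $B,\rho,q$, depending only on $b$ and $d$, such that $\mu^h$ is $(B,\rho,q)$-regular for every $(b,d)$-bounded CMRF $\mu$ and every $h\in[-1,1]^n$.
\end{theorem}

Since $\rho$ may be small, regularity does not say that a plain truncation of the Fourier expansion is a good uniform approximation. We use the following summation method instead.

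\begin{lemma}\label{lem:sum}
Let $0<r\le1$, and let $\Omega_r$ be the set of complex numbers at distance at most $r$ from $[0,1]$. There are $C,c>0$ and numbers $\lambda_{k,j}\in[0,1]$, computable in time polynomial in $k$, with $\lambda_{k,0}=1$ and $\lambda_{k,j}=0$ for $j>k$, such that every polynomial $p(t)=\sum_jp_jt^j$ satisfies
\[
\Big|p(1)-\sum_j\lambda_{k,j}p_j\Big|\le Ce^{-ck}\max_{\Omega_r}|p|.
\]
\end{lemma}

From now until the end of Section~\ref{sec:together}, fix $B,\rho,q$ and put
\[
\rho_1=\rho/8,\qquad q_1=(1+q)/2,\qquad r=\rho/16.
\]
We use the numbers $\lambda_{k,j}$ for this value of $r$. The letters $C$ and $c$ denote positive constants that depend only on $B,\rho,q$ and may change from line to line.

We need two expansions. The first is the Fourier expansion, and it will define the reference measure. The second is centered at a distribution $\nu$, and its terms will be estimated from samples.

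\begin{lemma}\label{lem:approx}
Let $w$ dominate $f:\cube^m\to\mathbb{R}$.
\begin{enumerate}
\item[(a)] Let $f^{[k]}=\sum_T\lambda_{k,|T|}\hat f(T)x^T$. Then $f-f^{[k]}$ is dominated by a weight $w'$ that depends only on $w$ and $k$ and satisfies $D_{\rho_1,q_1}(w')\le Ce^{-ck}D_{\rho,q_1}(w)$.
\item[(b)] For a distribution $\nu$ on $\cube^m$, let $\Delta_T(x)=\E_{X\sim\nu}\big[\partial_Tf(X)\prod_{i\in T}(x_i-X_i)\big]$. Then
\[
\Big\|f-\sum_T\lambda_{k,|T|}\Delta_T\Big\|\le Ce^{-ck}\big(\|f\|+D_{\rho_1,q_1}(w)^{1/q_1}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the identity $g(y+z)=\sum_Az^A\partial_Ag(y)$ for multilinear $g$. Fix $x\in\cube^m$, and write $t\in\Omega_r$ as $t_0+t_1$ with $t_0\in[0,1]$ and $|t_1|\le r$.

For (a), fix $T\ne\emptyset$ and let $p(t)=t^{|T|}(\partial_Tf)(tx)=\sum_{U\supseteq T}t^{|U|}\hat f(U)x^{U\setminus T}$. Then $p(1)-\sum_j\lambda_{k,j}p_j=\partial_T(f-f^{[k]})(x)$. Expanding around $t_0x$ and applying Lemma~\ref{lem:sum} shows that we can take
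\[
w'(T)=Ce^{-ck}\,2^{|T|}\sum_{U\supseteq T}r^{|U\setminus T|}w(U).
\]
This weight satisfies
\[
D_{\rho_1,q_1}(w')\le(Ce^{-ck})^{q_1}\sum_{U\ne\emptyset}\big((2\rho_1)^{q_1}+r^{q_1}\big)^{|U|}w(U)^{q_1},
\]
and $(2\rho_1)^{q_1}+r^{q_1}\le2(\rho/4)^{q_1}\le\rho^{q_1}$.

For (b), let $p(t)=\E_\nu f(X+t(x-X))=\sum_Tt^{|T|}\Delta_T(x)$, so that $p(1)=f(x)$. Expanding around $X+t_0(x-X)\in[-1,1]^m$ gives
\[
|p(t)|\le\|f\|+\sum_{T\ne\emptyset}(2r)^{|T|}w(T)\le\|f\|+D_{\rho_1,q_1}(w)^{1/q_1}.
\]
Now apply Lemma~\ref{lem:sum}.
\end{proof}

\section{Learning smoothed high temperature CMRFs}

The algorithm makes no further use of the underlying graph. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:regular} and the following statement.

\begin{theorem}\label{thm:general}
Let $\mu$ be a distribution on $\cube^n$ such that $\mu^h$ is $(B,\rho,q)$-regular for every $h\in[-1,1]^n$. Then the conclusion of Theorem~\ref{thm:main} holds for $\mu$, with an algorithm and a constant $C$ that depend only on $B,\rho,q$.
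\end{theorem}

\subsection{A canonical reference measure}

Let $\mu_m$ be the marginal of $\mu^h$ on $[m]$. Let $\psi_m=\log\mu_m$ and $p_m(s\mid x)=\mu_{m+1}(x,s)/\mu_m(x)$. Write $h_{>m}=(h_{m+1},\dots,h_n)$. By the definition of $\mu^h$,
\begin{equation}\label{eq:indep}
\psi_m(x)=h_{[m]}\cdot x+(\text{a function of $x$ and $h_{>m}$})+(\text{a function of $h$}).
\end{equation}
Similarly, $p_m$ depends on $h$ only through $h_{>m}$.

\begin{lemma}\label{lem:basic}
We have $\|\partial_T\psi_m\|\le B$ for $T\ne\emptyset$, and $p_m\ge e^{-2B-1}$. Moreover $D_{\rho,q}(\log p_m(s\mid\cdot))\le C$ for $s=\pm1$, and $D_{\rho,q}(\psi_m)\le Cn$.
\end{lemma}

\begin{proof}
Flipping one coordinate changes $\mu^h$ by a factor of at most $e^{2B}$. This remains true after other coordinates are summed out, which gives the first two claims.

Next, $\log p_m(s\mid\cdot)=\Phi\circ\ell_m$ with $\Phi(z)=sz-\log(2\cosh z)$. Since $|\tanh z|\le1$ when $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimates give $|\Phi^{(j)}|\le j!\,2^j$ on $\mathbb{R}$. Lemma~\ref{lem:comp} then gives the bound $\sum_j2^j(j!)^{q-1}$, which is finite because $q<1$.

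Now regard $\log p_m$ as a function of all $m+1$ variables. For nonempty $T\subseteq[m]$, its derivatives in $T$ and in $T\cup\{m+1\}$ are at most $\max_s\|\partial_T\log p_m(s\mid\cdot)\|$. Its derivative in $\{m+1\}$ is at most $B$. So $D_{\rho,q}(\log p_m)\le C$, and the last claim follows from $\psi_m=\sum_{j<m}\log p_j$.
\end{proof}

Let $K=\lceil C_1\log n\rceil$ and $\tau=n^{-C_2}$, with constants to be fixed in the next lemma. The algorithm draws a single offset $\zeta$ uniformly from $[0,1/2]$ and rounds real numbers by
\[
\rnd(u)=\mathrm{sgn}(u)\,\tau\,\big\lfloor|u|/\tau+\zeta\big\rfloor.
\]
Note that $\rnd(u)=0$ if $|u|<\tau/2$, and that $|u-\rnd(u)|\le\min(\tau,|u|)$ for all $u$.

\begin{definition}
The \emph{reference measure} $\nu_m$ on $\cube^m$ and the \emph{ratios} $R_{m,s}$, for $s=\pm1$, are given by
\[
\phi_m(x)=\sum_{T\ne\emptyset}\lambda_{K,|T|}\rnd\big(\hat\psi_m(T)\big)x^T,\qquad
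\nu_m\propto e^{\phi_m},\qquad
R_{m,s}(x)=\frac{\mu_{m+1}(x,s)}{\nu_m(x)}.
\]
\end{definition}

These objects depend on $h$ and $\zeta$ but not on any samples. By~\eqref{eq:count}, $\phi_m$ has at most $n^C$ terms.

\begin{lemma}\label{lem:ref}
The constants $C_1,C_2$ can be chosen so that the following hold for all $h,\zeta,m,s$.
\begin{enumerate}
\item[(i)] $\|\partial_i\phi_m\|\le B+1$ for all $i$, and $e^{-2B-3}\le R_{m,s}\le8$.
\item[(ii)] $R_{m,s}$ is dominated by a weight $w$ with $D_{\rho_1,q_1}(w)\le C$ that depends on $(h,\zeta)$ only through $h_{>m}$.
\item[(iii)] For $i\in[m]$, the coefficient $\hat\phi_m(U)$ does not depend on $h_i$ unless $U=\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (iii) is immediate from~\eqref{eq:indep}. For the other parts, let $w_0(T)=\|\partial_T\psi_m\|$ when $|T|\ge2$, and $w_0(T)=B$ when $|T|=1$. This weight dominates $\psi_m$, is at most $B$, and satisfies $D_{\rho,q}(w_0)\le Cn$. By~\eqref{eq:indep} it depends only on $h_{>m}$.

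By Lemma~\ref{lem:approx}(a), $\psi_m-\psi_m^{[K]}$ is dominated by a weight $w_1$ with $D_{\rho_1,q_1}(w_1)\le Cne^{-cK}$. The difference $\psi_m^{[K]}-\phi_m$ is dominated by
\[
w_2(T)=\sum_{U\supseteq T,\ |U|\le K}\min(\tau,w_0(U)),
\]
and
\[
D_{\rho_1,q_1}(w_2)\le2^K\tau^{q_1-q}\sum_{1\le|U|\le K}w_0(U)^q\le Cn(2/\rho)^K\tau^{q_1-q}.
\]
Choose $C_1$ and then $C_2$ so that $D_{\rho_1,q_1}(w_1+w_2)\le\rho_1$. Since $u\le u^{q_1}$ on $[0,1]$, the singleton terms of this sum give
\[
\sum_i\|\partial_i(\psi_m-\phi_m)\|\le1.
\]
Hence $\|\partial_i\phi_m\|\le B+1$, and $\psi_m-\phi_m$ varies by at most $2$ over the cube. Both $\mu_m$ and $\nu_m$ are probability measures, so $e^{-2}\le\mu_m/\nu_m\le e^2$. Together with Lemma~\ref{lem:basic}, this proves (i).

Finally, let $w_3(T)=\|\partial_T\log p_m(s\mid\cdot)\|$. This weight is at most $2B+1$, so Lemma~\ref{lem:basic} gives $D_{\rho_1,q_1}(w_3)\le C$. Up to an additive constant, $\log R_{m,s}$ equals $\psi_m-\phi_m+\log p_m(s\mid\cdot)$. It is therefore dominated by $w_1+w_2+w_3$, which depends only on $h_{>m}$. Part (ii) follows from Lemma~\ref{lem:comp} with $\Phi=\exp$ and $c_j=8$.
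\end{proof}

\subsection{Anticoncentration of mean derivatives}

In this subsection and the next we fix $m$, $s$ and $\zeta$, and write $\phi,\nu,R$ for $\phi_m,\nu_m,R_{m,s}$. Both subsections rest on the identity
\begin{equation}\label{eq:key}
\nu(x)\,\partial_TR(x)=2^{-|T|}\sum_{y\in\cube^T}y^T\,e^{\phi(x)-\phi(y,x_{-T})}\,\mu_{m+1}(y,x_{-T},s).
\end{equation}
Its right side is linear in the unknown distribution, and it involves only those coefficients of $\phi$ whose sets meet $T$.

We first record a variant of the anticoncentration bound for multilinear polynomials in~\cite{KST}.

\begin{lemma}\label{lem:anti}
Let $h$ be a $\sigma$-perturbation, let $V\subseteq[n]$, and let $G:\cube^V\to\mathbb{R}$ be nonzero. For all $t>0$,
\[
\PP\Big[\Big|\sum_zG(z)e^{h_V\cdot z}\Big|\le t\|G\|\Big]\le(16/\sqrt\sigma)^{|V|}\sqrt t.
\]
\end{lemma}

\begin{proof}
Let $u\ne0$, $u'\in\mathbb{R}$ and $z=\pm1$. On $[-1,1]$, the function $y\mapsto e^{2zy}+u'/u$ is monotone, and its derivative is at least $2e^{-2}$ in absolute value. Let $y_0$ minimize its absolute value there. Then $|ue^{zy}+u'e^{-zy}|\ge2e^{-3}|u||y-y_0|$ on $[-1,1]$. Splitting according to whether $|h_i-y_0|\le\sigma$ gives $\E|h_i-y_0|^{-1/2}\le5/\sqrt\sigma$. Therefore
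\[
\E\big|ue^{zh_i}+u'e^{-zh_i}\big|^{-1/2}\le\frac{16}{\sqrt\sigma}|u|^{-1/2}.
\]
Choose $z^*$ with $|G(z^*)|=\|G\|$. Integrate the coordinates of $h_V$ one at a time, each time using this inequality with $z=z_i^*$. We obtain
\[
\E\Big|\sum_zG(z)e^{h_V\cdot z}\Big|^{-1/2}\le(16/\sqrt\sigma)^{|V|}\|G\|^{-1/2},
\]
and Markov's inequality finishes the proof.
\end{proof}

The next lemma says that if $\partial_TR$ correlates with a small monomial, then its mean is unlikely to be close to zero. This is where the reference must be canonical.

\begin{lemma}\label{lem:generic}
Let $T,V\subseteq[m]$ be disjoint and let $t>0$. Conditioned on any value of $h_{>m}$,
\[
\PP_h\Big[\big|\E_\nu[\partial_TR(X)]\big|<t\,\big|\E_\nu[\partial_TR(X)X^V]\big|\Big]\le(40/\sqrt\sigma)^{|V|}\sqrt t.
\]
\end{lemma}

\begin{proof}
Condition on all coordinates of $h$ outside $V$. By Lemma~\ref{lem:ref}(iii), the exponential factor in~\eqref{eq:key} does not depend on $h_V$. The last factor is $e^{h_V\cdot x_V}/Z(h)$ times a quantity that does not depend on $h_V$, where $Z(h)=\E_\mu e^{h\cdot X}$. So there is a function $G$, not depending on $h_V$, such that
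\[
\sum_{x:\,x_V=z}\nu(x)\partial_TR(x)=\frac{G(z)e^{h_V\cdot z}}{Z(h)}\qquad\text{for all }z\in\cube^V.
\]
If $G=0$, the event in the lemma is empty. Otherwise it implies $|\sum_zG(z)e^{h_V\cdot z}|\le t(2e)^{|V|}\|G\|$. Apply Lemma~\ref{lem:anti}, and note that $16\sqrt{2e}<40$.
\end{proof}

\subsection{Learning the ratio}

Let $\Delta_T$ be as in Lemma~\ref{lem:approx}(b), for the function $R$ and the measure $\nu$. Let $w$ be the weight from Lemma~\ref{lem:ref}(ii), and put
\[
S(T)=\E_\nu[\partial_TR(X)],\qquad A(T)=\E_\nu|\partial_TR(X)|.
\]
For nonempty $T$ we have $|S(T)|\le A(T)\le w(T)$ and $\|\Delta_T\|\le2^{|T|}A(T)$.

The quantities $S(T)$ and $\Delta_T(x)$ can be estimated from samples once $\phi$ is known. Indeed, let $Y\sim\mu^h$. By~\eqref{eq:key}, every $G:\cube^T\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:est}
\E_\nu[\partial_TR(X)G(X_T)]
=\E\Big[1(Y_{m+1}=s)\,Y^T\,2^{-|T|}\sum_{z\in\cube^T}G(z)\,e^{\phi(z,Y_{[m]\setminus T})-\phi(Y_{[m]})}\Big].
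\end{equation}
By Lemma~\ref{lem:ref}(i), the random variable on the right is bounded by $e^{2(B+1)|T|}\|G\|$. The choice $G=1$ gives $S(T)$. The choice $G(z)=\prod_{i\in T}(x_i-z_i)$ gives $\Delta_T(x)$, which depends only on $x_T$.

\begin{algorithm}[ht]
\caption{Ratio Search}\label{alg:ratio}
\begin{algorithmic}
\STATE Input: The polynomial $\phi$, a sign $s$, an accuracy $\alpha$, and samples from $\mu^h$. The parameters $k,\gamma,Q$ are set in the proof of Lemma~\ref{lem:ratio}.
\STATE Output: A polynomial that approximates $R$.
\STATE Set $\cA=\{\emptyset\}$.
\FOR{$j=1,\dots,k$}
\FOR{each set $T$ of size $j$ obtained by adding one element to a member of $\cA$}
\STATE Estimate $S(T)$ within $\gamma$, using~\eqref{eq:est} and fresh samples.
\STATE If the estimate has absolute value at least $2\gamma$, add $T$ to $\cA$. Abort if $|\cA|>Q$.
\ENDFOR
\ENDFOR
\STATE For each $T\in\cA$, use~\eqref{eq:est} to compute a table $\tilde\Delta_T$ of the $2^{|T|}$ values of $\Delta_T$, each within $\alpha/(2Q)$.
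\RETURN $\tilde R=\sum_{T\in\cA}\lambda_{k,|T|}\tilde\Delta_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ratio}
Let $0<\alpha\le1/n$. With suitable parameters, Algorithm~\ref{alg:ratio} runs in time $\alpha^{-C\log(2/\sigma)}$. When it is given $\phi=\phi_m$, it returns $\tilde R$ with $\|\tilde R-R\|\le\alpha$, with probability at least $1-\alpha$ over $h$ and the samples.
\end{lemma}

Note that $\alpha$ may be much smaller than the rounding scale $\tau$ of the reference.

\begin{proof}
\emph{Step 1: the sets that are needed.} For every $0<\beta\le1/2$ there are $k(\beta)\le C\log(1/\beta)$ and $\eta(\beta)\in[\beta^C,1]$ with the following property. If a family $\cA$ contains $\emptyset$ and every $U$ with $|U|\le k(\beta)$ and $A(U)\ge\eta(\beta)$, then
\begin{equation}\label{eq:sparse}
\Big\|R-\sum_{U\in\cA}\lambda_{k(\beta),|U|}\Delta_U\Big\|\le\beta.
\end{equation}
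Indeed, for given $k$ and $\eta$, each omitted set of size at most $k$ has $\|\Delta_U\|\le2^k\min(\eta,w(U))$. By Lemma~\ref{lem:approx}(b) and~\eqref{eq:tail}, the error is at most $Ce^{-ck}+C(2/\rho_1)^k\eta^{1-q_1}$. We choose $k$ first and then $\eta$.

Set $k=k(\alpha/2)$ and $\eta=\eta(\alpha/2)$. Call $U$ \emph{important} if $1\le|U|\le k$ and $A(U)\ge\eta$.

\emph{Step 2: subsets of important sets have large means.} Let $T$ be a nonempty subset of an important set $U$. The value $|\partial_UR(x)|$ is at most the average of $|\partial_TR|$ over the points that agree with $x$ outside $U\setminus T$. The masses that $\nu$ gives to these points differ by factors of at most $e^{2(B+1)k}$. Hence $A(U)\le e^{2(B+1)k}A(T)$, and
\begin{equation}\label{eq:second}
\E_\nu[(\partial_TR)^2]\ge A(T)^2\ge16\beta,\qquad\text{where }\beta:=\frac{\eta^2e^{-4(B+1)k}}{16}\ge\alpha^C.
\end{equation}

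Let $k'=\max(k,k(\beta))$ and $\eta'=\min(\eta,\eta(\beta))$. Let $\cF$ consist of $\emptyset$ and all subsets of those $U'$ with $1\le|U'|\le k'$ and $w(U')\ge\eta'$. This family contains every subset of every important set. By Lemma~\ref{lem:ref}(ii), it depends only on $h_{>m}$. By~\eqref{eq:count}, it has at most $F:=\alpha^{-C}$ members.

Apply~\eqref{eq:sparse} to $\cF$. We obtain a polynomial $P$ with $\|R-P\|\le\beta$ whose monomials all lie in $\cF$. Its coefficients are at most $\|P\|\le9$ in absolute value. Writing $\partial_TR=\partial_TP+\partial_T(R-P)$ gives
\[
\E_\nu[(\partial_TR)^2]\le9\sum_{V\in\cF,\ V\cap T=\emptyset}\big|\E_\nu[\partial_TR(X)X^V]\big|+8\beta.
\]
By~\eqref{eq:second}, some $V\in\cF$ disjoint from $T$ satisfies $|\E_\nu[\partial_TR(X)X^V]|\ge\beta/(2F)$.

The sets $T$ and $V$ may depend on all of $h$, but they both lie in $\cF$. So we condition on $h_{>m}$ and apply Lemma~\ref{lem:generic} to all disjoint pairs from $\cF$, with
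\[
t=\Big(\frac{\alpha}{2F^2}\Big)^2\Big(\frac{\sigma}{1600}\Big)^{k'}.
\]
By a union bound, with probability at least $1-\alpha/2$, every nonempty subset $T$ of every important set satisfies
\begin{equation}\label{eq:signal}
|S(T)|\ge3\gamma,\qquad\text{where }\gamma:=\frac{t\beta}{6F}\ge\alpha^{C\log(2/\sigma)}.
\end{equation}

\emph{Step 3: the search.} Assume that~\eqref{eq:signal} holds and that all estimates have the stated accuracy. Every set that is added to $\cA$ has $w(T)\ge|S(T)|\ge\gamma$. By~\eqref{eq:count}, the algorithm does not abort if we set $Q=C\rho_1^{-k}/\gamma$. By~\eqref{eq:signal} and induction on the size, every nonempty subset of an important set is added to $\cA$. So~\eqref{eq:sparse} holds with error $\alpha/2$. The errors in the tables add at most another $\alpha/2$.

The algorithm makes at most $(n+2^k)Q$ estimates. Each is the mean of a random variable bounded by $\alpha^{-C}$, which can be computed in time $\alpha^{-C}$. By Hoeffding's inequality, $\alpha^{-C\log(2/\sigma)}$ samples make all the estimates accurate with probability at least $1-\alpha/2$. The bound on the running time follows.
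\end{proof}

\subsection{Adding one vertex at a time}\label{sec:together}

To pass from $\phi_m$ to $\phi_{m+1}$ we use the algorithm of Goldreich--Levin and Kushilevitz--Mansour~\cite{GL,KM}, in its form for real-valued functions~\cite{GopKK}. Given query access to $u:\cube^m\to[-C,C]$, it runs in time polynomial in $m$ and $1/\alpha$. With probability at least $1-\alpha$ it returns a sparse polynomial whose Fourier coefficients are all within $\alpha$ of those of $u$. We apply it only to functions that we have already computed, so it needs no access to $\mu^h$.

\begin{algorithm}[ht]
\caption{Smoothed CMRF Learning}\label{alg:main}
\begin{algorithmic}
\STATE Input: An accuracy $\alpha$ and samples from $\mu^h$.
\STATE Output: A sequential model.
\STATE Draw $\zeta$ uniformly from $[0,1/2]$ and set $\tilde\phi_0=0$.
\FOR{$m=0,\dots,n-1$}
\STATE For $s=\pm1$, run Algorithm~\ref{alg:ratio} on $(\tilde\phi_m,s,\alpha)$. Let $\tilde R_s$ be its output, with values clipped to $[e^{-2B-3},8]$.
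\STATE Set $\tilde p_m(s\mid x)=\tilde R_s(x)/(\tilde R_1(x)+\tilde R_{-1}(x))$.
\STATE Run the Kushilevitz--Mansour algorithm on $(x,s)\mapsto\log\tilde R_s(x)$. Add $\tilde\phi_m$ to its output and call the sum $g$.
\STATE Set $\tilde\phi_{m+1}=\sum_{T\ne\emptyset}\lambda_{K,|T|}\rnd(\hat g(T))x^T$.
\ENDFOR
\RETURN $\tilde p_0,\dots,\tilde p_{n-1}$.
\end{algorithmic}
\end{algorithm}

We can now prove Theorem~\ref{thm:general}.

\begin{proof}
Run Algorithm~\ref{alg:main} with $\alpha=\epsilon\delta n^{-C_4}$, for a large constant $C_4$. We show that with probability at least $1-\delta$, we have $\tilde\phi_m=\phi_m$ \emph{exactly} for every $m$.

For each $m$, consider an ideal round that uses the same samples and coins as round $m$ but receives $\phi_m$ as its input. By Lemma~\ref{lem:ratio}, the three subroutine calls of all ideal rounds succeed with probability at least $1-3n\alpha$. In a successful ideal round, Lemma~\ref{lem:ref}(i) gives
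\begin{equation}\label{eq:logerr}
\|\log\tilde R_s-\log R_{m,s}\|\le C\alpha.
\end{equation}
Up to an additive constant, $\psi_{m+1}(x,s)$ equals $\phi_m(x)+\log R_{m,s}(x)$. Hence, for a constant $C_3$,
\[
|\hat g(T)-\hat\psi_{m+1}(T)|\le C_3\alpha\qquad\text{for all }T\ne\emptyset.
\]

We may assume that $C_3\alpha<\tau/4$. Let $1\le|T|\le K$. If $|\hat\psi_{m+1}(T)|<\tau/4$, then $\hat g(T)$ and $\hat\psi_{m+1}(T)$ both round to zero. Otherwise they have the same sign, and they round to the same value unless $|\hat\psi_{m+1}(T)|/\tau+\zeta$ is within $C_3\alpha/\tau$ of an integer. Since $\zeta$ is independent of $h$, this has probability at most $4C_3\alpha/\tau$. By~\eqref{eq:count} and Lemma~\ref{lem:basic}, at most $n^C$ pairs $(m,T)$ fall under the second case. So the total failure probability is at most $n^C\alpha$, which is at most $\delta$ when $C_4$ is large.

Outside the failure event, the ideal round $m$ produces $\phi_{m+1}$ for every $m$. Since $\tilde\phi_0=\phi_0$, it follows by induction that the actual rounds coincide with the ideal ones. By~\eqref{eq:logerr}, we then have $|\log\tilde p_m-\log p_m|\le C\alpha$ everywhere. Summing over $m$ gives $|\log\tilde\mu-\log\mu^h|\le Cn\alpha\le\epsilon$.

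A successful run takes time $\alpha^{-C\log(2/\sigma)}$, and we stop any run that takes longer.
\end{proof}

\begin{remark}
We have not tried to optimize the exponent, and our bound on it diverges as $(d-1)\tanh b$ tends to $1$. The theorem says nothing at the threshold itself.
\end{remark}

\subsection{Parity gadgets and the size of the perturbation}

A \emph{statistical query} algorithm~\cite{Kearns} does not see samples. It submits functions $f:\cube^n\to[-1,1]$ and receives their expectations, up to an adversarial error bounded by its \emph{tolerance}. Algorithm~\ref{alg:main} is of this kind, since it uses samples only to estimate~\eqref{eq:est}. We show that its exponent is optimal by combining the parity gadget of~\cite{MMS} with the usual second moment argument.

\begin{theorem}\label{thm:sq}
Let $b>0$ and $d\ge8$. There is $c>0$ such that the following holds for large $n$. Let $0\le\sigma\le1/4$ and $\Lambda=\min(n,1/\sigma)$, and let $h$ have any distribution on $[-\sigma,\sigma]^n$. Consider a statistical query algorithm that is given $h$, makes at most $\Lambda^{c\log n}$ queries to $\mu^h$ with tolerance at least $\Lambda^{-c\log n}$, and outputs a distribution in any representation. For some $(b,d)$-bounded CMRF $\mu$ and some valid answers to the queries, the output is within total variation distance $1/n$ of $\mu^h$ with probability $o(1)$.
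\end{theorem}

\begin{proof}
By~\cite[Section 3.3]{MMS}, there is $\delta_b\in(0,1)$ with the following property. For every $k\ge1$ and every $U\subseteq[n]$ of size $u=2k+2$, the distribution $\mu_U(x)=2^{-n}(1+\delta_b^kx^U)$ is a $(b,8)$-bounded CMRF. Take the largest $k$ with $\beta:=\delta_b^k\ge n^{-1/2}$. Then $u=\Theta(\log n)$, and $\beta\le1/2$ for large $n$.

Fix $h$ and the coins of the algorithm, and choose $U$ uniformly at random. Let $\pi$ be the product measure with means $a_i=\tanh h_i$. Then
\[
\frac{\mu_U^h(x)}{\pi(x)}-1=\frac{\beta}{1+\beta a^U}\,(x^U-a^U).
\]
Let $f$ be a query, and let $f_T$ be its coefficients in the orthonormal basis $\prod_{i\in T}(x_i-a_i)/\sqrt{1-a_i^2}$ of $L^2(\pi)$. Expanding $x^U$ in this basis and applying Cauchy--Schwarz gives
\[
\big(\E_{\mu_U^h}f-\E_\pi f\big)^2\le2^u\sum_{T\subseteq U}\sigma^{2(u-|T|)}f_T^2.
\]
We have $\PP[T\subseteq U]\le(u/n)^{|T|}$ and $\sum_Tf_T^2\le1$. So the right side has expectation at most $(2\max(\sigma^2,u/n))^u\le\Lambda^{-u/2}$.

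Choose $c$ with $c\log n\le u/10$, and let the oracle answer $\E_\pi f$ whenever that is valid. Consider the run in which every answer is $\E_\pi f$; it does not depend on $U$. By Markov's inequality, all of its answers are valid except with probability $\Lambda^{u/10+u/5-u/2}=o(1)$.

It remains to check that a fixed output is correct for at most one $U$. Let $U\ne U'$, pick $i\in U\setminus U'$, and consider the function $(x_i-a_i)x^{U\setminus\{i\}}$, which is bounded by $2$. Its mean is $0$ under $\mu_{U'}^h$, and $\beta(1-a_i^2)/(1+\beta a^U)\ge\beta/2$ under $\mu_U^h$. Hence $TV(\mu_U^h,\mu_{U'}^h)\ge\beta/8>2/n$. The success probability over $U$ is therefore $o(1)$. Averaging over $h$ and the coins gives a fixed $U$ with the same bound.
\end{proof}

\section{The computational hardness of smoothed learning beyond uniqueness}

In this section we prove Theorem~\ref{thm:hard}. As in~\cite{KMRRSS,MMS}, the hard distribution is built from a pseudorandom function, and the circuit for that function is encoded in the hidden vertices~\cite{BMV,MMS}. Two further points need care. The encoding must respect the bounds $b$ and $d$ and still have exponentially small error. Also, the reduction must be able to sample the \emph{perturbed} distribution. The next lemma handles the first point. It uses the phase gadgets of~\cite{Sly,SlySun,Cai} and is proved in Appendix~\ref{app:gadget}.

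\begin{lemma}\label{lem:circuit}
Let $d\ge3$ and $(d-1)\tanh b>1$. There is $\kappa\in(0,1/2]$ with the following property. Take a Boolean circuit with at most $\ell$ inputs, at most $\ell$ gates, and $n\le\ell$ outputs, which need not be distinct. Let $\mu_*$ be the distribution obtained by evaluating it on a uniform input and flipping each output independently with probability $(1-\kappa)/2$. Then some $(b,d)$-bounded CMRF with $\ell^{O(1)}$ vertices is within total variation distance $e^{-\ell}$ of $\mu_*$.
\end{lemma}

We now prove Theorem~\ref{thm:hard}.

\begin{proof}
Let $k$ be a large even integer. If one-way functions exist, then there is a keyed family of functions $f:[k]\times\cube^{k^2}\to\cube$, computable in time polynomial in $k$, that no polynomial time oracle algorithm distinguishes from a random function with nonnegligible advantage~\cite{HILL,GGM}.

Consider the circuit with inputs $Z_1,\dots,Z_k\in\cube^{k^2}$ that outputs $k$ copies of every input bit and one copy of every label $f(j,Z_j)$. It has $n=k^4+k$ outputs. Let $\mu_*$ be its noisy output distribution, and let $Y_j$ denote the noisy version of the $j$th label. Let $\mu$ be the CMRF given by Lemma~\ref{lem:circuit}, for a polynomial $\ell\ge3n$. Since $|h\cdot x|\le n$, we have $TV(\mu^h,\mu_*^h)\le2e^{2n-\ell}\le2e^{-n}$. The algorithm $A$ uses polynomially many samples, so we may replace $\mu^h$ by $\mu_*^h$ throughout.

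Write $a_i=\tanh h_i$, and regard $\mu_*^h$ as a joint law of the inputs and the noisy outputs. Its $k$ blocks are independent. Given the inputs, the noisy outputs are independent, and an output $i$ with noiseless value $z$ has mean $(\kappa z+a_i)/(1+\kappa za_i)$. We use four properties of this law.

\emph{It can be sampled with oracle access to $f$.} In block $j$, first ignore the perturbation of the label. The bits of $Z_j$ are then independent. A bit takes the value $z$ with probability proportional to $e^{Hz}$, where $H=\sum_i\artanh(\kappa a_i)$ and the sum is over its $k$ copies. So we can sample $Z_j$, its copies, and, with one query, $Y_j$. Accept the block with probability $e^{h_iY_j-1}\ge e^{-2}$, where $i$ is the position of the label, and repeat otherwise.

\emph{The inputs can be decoded.} The two possible means of a copy differ by at least $\kappa/2$. Compare the sum of the $k$ copies of a bit with the midpoint of its two possible means. By Hoeffding's inequality, this recovers all of $Z_1,\dots,Z_k$ with probability $1-e^{-\Omega(k)}$.

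\emph{The inputs are spread out.} Each $H$ is a sum of $k$ independent, identically distributed, symmetric terms bounded by $1$. It is thus distributed as the difference of two independent copies of a variable with values in $[-k/2,k/2]$. Dividing this range into $k$ unit intervals shows that $\PP[|H|\le1]\ge1/k$. So with probability $1-o(1)$ over $h$, every block has at least $k/2$ bits with $|H|\le1$. The rejection step increases probabilities by a factor of at most $e^2$. For such $h$, every value of $Z_j$ therefore has probability $e^{-\Omega(k)}$.

\emph{The labels are informative.} Let $a_j'$ be the value of $a_i$ at the position of the $j$th label, and let $z=f(j,Z_j)$. Given the inputs, $(Y_j-a_j')z$ has mean $\kappa(1-(a_j')^2)/(1+\kappa za_j')\ge\kappa/4$.

Now consider the following distinguisher. It draws $h$, uses its oracle to produce samples, and runs $A$. From the output of $A$ it decodes $Z_1,\dots,Z_k$ and reads $Y_1,\dots,Y_k$. It accepts if none of the points $(j,Z_j)$ has been queried so far, and
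\[
\sum_{j=1}^k(Y_j-a_j')f(j,Z_j)\ge\kappa k/8.
\]
If $f$ is a random function, then its values at unqueried points are independent of the output of $A$. So the distinguisher accepts with probability $o(1)$, by Hoeffding's inequality. The same must then hold when $f$ is given by a random key.

On the other hand, for any key and any polynomial number of earlier queries, a fresh sample from $\mu_*^h$ passes this test with probability $1-o(1)$, by the last three properties. So the distinguisher accepts with probability at least $1-o(1)-\E[TV(\tilde\mu,\mu_*^h)]$. The expected distance is therefore $1-o(1)$ on average over the key, and hence for some key.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} remains true if the other parameters are also perturbed, independently of $h$ and within the bounds, since we can condition on them. The proof of Theorem~\ref{thm:hard} uses exact values of the hidden parameters. We do not know whether it extends to perturbations of constant size of the hidden biases.
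\end{remark}

\appendix

\section{Decay of Derivatives and Summation}\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $F(x)=\Phi(f(x))$ on $[-1,1]^m$, where $f$ is extended multilinearly. By the fundamental theorem of calculus, the discrete derivative $\partial_T(\Phi\circ f)$ at $x\in\cube^m$ is the average, over $y\in[-1,1]^T$, of the mixed partial derivative of $F$ in the variables of $T$ at $(y,x_{-T})$. By the chain rule, this mixed derivative equals
\[
\sum_{\text{partitions }\pi\text{ of }T}\Phi^{(|\pi|)}(f)\prod_{A\in\pi}\partial_Af.
\]
So $w'$ dominates $\Phi\circ f$. By subadditivity of $u\mapsto u^q$,
\[
D_{\rho,q}(w')\le\sum_{T\ne\emptyset}\sum_\pi c_{|\pi|}^q\prod_{A\in\pi}\big(\rho^{|A|}w(A)\big)^q.
\]
Each collection of $j$ disjoint nonempty sets occurs $j!$ times in the expansion of $D_{\rho,q}(w)^j$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
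Let $B=bd+b+1$. Flipping a visible spin changes the weight of a configuration of the perturbed Ising model by a factor of at most $e^{2B}$. Summing over the hidden spins gives $\|\partial_i\log\mu^h\|\le B$.

Let $t=\tanh b$. Choose $q\in[1/2,1)$ and $\gamma>0$ with $(d-1)t^q\le1-2\gamma$. Put $\kappa=\gamma/(8d)$, and choose $\rho\in(0,1]$ with $d(\rho b)^q\le\gamma\kappa$. Write $D=D_{\rho,q}$.

Fix $m$. Conditioning on $X_{[m]}=x$ deletes the vertices of $[m]$ and adds $\sum_{i\le m}M_{ui}x_i$ to the bias of each remaining vertex $u$. More generally, consider the Ising model on any induced subgraph $H$ disjoint from $[m]$, with biases
\[
\theta_u(x)=c_u+\sum_{i\le m}M_{ui}x_i,
\]
where the $c_u$ are arbitrary real constants. For $v\in H$, let $L(x)$ be half the log-odds of $v$ in this model. We prove by induction on $|H|$ that $D(L)\le\kappa$ whenever $v$ has at most $d-1$ neighbors in $H$.

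Let $u_1,\dots,u_p$ be the neighbors of $v$ in $H$, and let $J_j=M_{vu_j}$. Let $Z(s_1,\dots,s_p)$ be the partition function of $H-v$ with an extra bias $s_jJ_j$ at each $u_j$. Then $e^{2L}=e^{2\theta_v}Z(1,\dots,1)/Z(-1,\dots,-1)$. Changing the $s_j$ one at a time gives Weitz's recursion
\[
L=\theta_v+\sum_{j=1}^pg_{J_j}(L_j),\qquad g_J(z)=\frac12\log\frac{\cosh(z+J)}{\cosh(z-J)}.
\]
Here $L_j$ is half the log-odds of $u_j$ in $H-v$, with $s_i=1$ for $i<j$, $s_j=0$, and $s_i=-1$ for $i>j$. This is a model of the same form, and $u_j$ has at most $d-1$ neighbors in it. So $D(L_j)\le\kappa$ by induction.

We have $g_J'(z)=\frac12(\tanh(z+J)-\tanh(z-J))$. Thus $|g_J'|\le t$ on $\mathbb{R}$ for $|J|\le b$. Since $|\tanh z|\le1$ when $|\mathrm{Im}\,z|\le\pi/4$, we also have $|g_J^{(i)}|\le i!\,2^i$ on $\mathbb{R}$. By Lemma~\ref{lem:comp},
\[
D(g_{J_j}\circ L_j)\le t^q\kappa+\sum_{i\ge2}(2\kappa)^i\le t^q\kappa+8\kappa^2.
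\]
Also $D(\theta_v)\le d(\rho b)^q\le\gamma\kappa$. If $p\le d-1$, it follows that
\[
D(L)\le\gamma\kappa+(1-2\gamma)\kappa+8d\kappa^2=\kappa,
\]
which completes the induction. If $p=d$, the extra term gives $D(L)\le3\kappa\le1$. Taking $H$ to be the complement of $[m]$ and $v=m+1$ shows that $D(\ell_m)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $a=1-e^{-2/r}$ and $g(z)=-\frac r2\log(1-az)$. Then $g(0)=0$, $g(1)=1$, and the Taylor coefficients of $g$ are nonnegative. For $|z|\le1$, the real part of $g(z)$ lies in $[-\frac r2\log2,1]$, and its imaginary part is at most $\pi r/4$ in absolute value. So $g$ maps the closed unit disc into the interior of $\Omega_r$. It therefore maps a closed disc of some radius $\beta\in(1,1/a)$ into $\Omega_r$.

By Cauchy's estimates, the $l$th Taylor coefficient of $p\circ g$ is at most $\beta^{-l}\max_{\Omega_r}|p|$ in absolute value. These coefficients sum to $p(1)$. Those of order at most $k$ sum to $\sum_j\lambda_{k,j}p_j$, where $\lambda_{k,j}$ is the sum of the Taylor coefficients of $g^j$ of order at most $k$. This gives the error bound. The other properties of $\lambda_{k,j}$ follow from those of $g$.
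\end{proof}

\section{Encoding Circuits with Bounded Ising Models}\label{app:gadget}

In this appendix $d\ge3$ and $(d-1)\tanh b>1$. After decreasing $b$ slightly, we may assume that it is rational. A \emph{terminal} is a designated vertex of degree at most $d-1$. We start from the following known gadget.

\begin{lemma}[{\cite[Lemma 9]{Cai}}]\label{lem:cai}
There is $a\in(0,1)$ such that the following holds for all $t\ge1$ and $\epsilon\in(0,1)$. There is an Ising model with no biases, edge weights $-b$, degree at most $d$, and size polynomial in $t/\epsilon$, with $t$ terminals whose joint law is
\[
\xi(y)\,\frac{Q_1(y)+Q_{-1}(y)}2,\qquad\text{where }Q_s(y)=\prod_i\frac{1+say_i}2\text{ and }|\xi(y)-1|\le\epsilon.
\]
\end{lemma}

This is the cited lemma for $\beta=\gamma=e^{-2b}$ and $\lambda=1$, restricted to the positive terminals. The two marginals $q^+$ and $q^-$ that appear there do not depend on $t$ or $\epsilon$. They sum to $1$, because each terminal is unbiased. The symmetry of the model also gives $\xi(-y)=\xi(y)$.

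The error of this gadget is only inverse polynomial in its size. We make it exponentially small by separating groups of terminals with long chains of gadgets. Fix $\epsilon=a/10$.

\begin{lemma}\label{lem:super}
For all positive integers $p,t_0,\ell$ there is an Ising model with no biases, edge weights $\pm b$, degree at most $d$, and size polynomial in $p,t_0,\ell$, with the following property. It has $p$ disjoint groups of $t_0$ terminals, called \emph{ports}, whose joint law is pointwise within a factor $1\pm e^{-\ell}$ of
\[
\frac12\sum_{s=\pm1}\prod_{j=1}^pV_s(y_j).
\]
Here $V_1$ and $V_{-1}$ are distributions on $\cube^{t_0}$ with $V_{-1}(y)=V_1(-y)$ and $|V_s/Q_s-1|\le3\epsilon$.
\end{lemma}

\begin{proof}
Take a central gadget with $p$ groups of $t$ terminals, and attach a chain of $L$ gadgets to each group. Every gadget of a chain has an inner group and an outer group of $t$ terminals, except that the last outer group has $t_0$ terminals and is the port. Adjacent groups are joined by a perfect matching with weights $b$, which we call a \emph{link}. There are $g=pL+1$ gadgets.

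Sum out the vertices that are not terminals of a gadget, and expand the formula of Lemma~\ref{lem:cai}. The weight of a configuration of the ports becomes a sum over assignments of a sign to each gadget. If the factors $\xi$ are dropped, a link between signs $s$ and $s'$ contributes $(\cosh b)^t(1+ss'a^2\tanh b)^t$. Each factor $\xi$ varies by a factor of at most $2$. So for any configuration of the ports, the nonconstant assignments together contribute at most
\[
4^g\,\Big(\frac2{1-a}\Big)^{pt_0}\,(1+a^2\tanh b)^{-t}
\]
times the contribution of the all-plus assignment. We choose a polynomial $t$ that makes this at most $2^{-L}$.

Now give every gadget the sign $s$, and consider one chain with port configuration $y$. Let $\omega_1,\dots,\omega_L$ be the configurations of its links, starting from the center. Let $\pi_s$ be the distribution on link configurations $(z,z')$ proportional to $Q_s(z)Q_s(z')e^{bz\cdot z'}$. Up to a constant, the chain has weight
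\[
\Big[\prod_{i=1}^L\pi_s(\omega_i)\prod_{i=1}^{L-1}\xi(\omega_i,\omega_{i+1})\Big]\,\xi(\omega_L,y)\,Q_s(y),
\]
where each $\xi$ is the factor of the gadget that lies between its two arguments. The bracket defines a Markov chain $\omega_1,\dots,\omega_L$. At each step, the transition probabilities from any two states differ by a factor of at most $((1+\epsilon)/(1-\epsilon))^2\le2$. Two copies of the chain can therefore be coupled to meet with probability at least $1/2$ at each step. It follows that
\[
\E[\xi(\omega_L,y)\mid\omega_1]=(1\pm2^{-L})\,v_s(y),
\]
where $v_s(y)\in[1-\epsilon,1+\epsilon]$ is the value of the left side at one fixed $\omega_1$. By symmetry we may take $v_{-1}(y)=v_1(-y)$.

The factor $\xi$ of the central gadget depends only on the first links of the chains. After summing over all links, the constant assignment $s$ thus contributes
\[
A\,(1\pm2^{-L})^p\prod_{j=1}^pQ_s(y_j)v_s(y_j).
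\]
By symmetry, $A$ does not depend on $s$. Let $V_s$ be proportional to $Q_sv_s$, and take $L$ to be a large multiple of $\ell+p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Rewrite the circuit with NAND gates, using $m=O(\ell)$ wires. We first use the gate gadget of~\cite[Appendix B]{MMS}. The polynomial
\[
x+y+2z-xy-2xz-2yz
\]
equals $3$ when $z$ is the NAND of $x$ and $y$, and is at most $-1$ otherwise. Sum it over the gates and multiply by a large multiple of $\ell$. This defines an Ising model on the wires, with weights and biases $O(\ell^2)$, in which all valid computations have equal probability. The invalid ones have total probability at most $e^{-\ell}/2$.

Replace each wire by a copy of the model of Lemma~\ref{lem:super}, with $m+n$ ports of size $t_0$ and with accuracy parameter a large multiple of $\ell$. Everything that we add below touches these copies only at their ports. We may therefore replace the law of the ports of each copy by its ideal form, at a total cost of $e^{-\ell}/2$ in total variation. Then each wire $u$ has a uniform sign $s_u$, and given the signs, its ports are independent with law $V_{s_u}$. We use each port at most once.

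For each pair of wires $u,v$, join a port of $u$ to a port of $v$ by a perfect matching with a common weight $J\in[-b,b]$. Summing over the two ports gives a positive function of $(s_u,s_v)$ that is invariant under changing both signs. It is thus proportional to $e^{J's_us_v}$, where $J'$ is a continuous odd function of $J$. Comparing $V_s$ with $Q_s$ gives
\[
J'(b)\ge t_0\artanh(a^2\tanh b)-O(1).
\]
For a suitable $t_0=O(\ell^2)$, the intermediate value theorem gives a value of $J$ that produces the required edge weight exactly. In the same way, a common bias in $[-b,b]$ on the vertices of one port produces the required bias of a wire exactly.

Finally, for each output of the circuit, add a visible vertex with no bias. Join it by an edge of weight $J$ to the first vertex of an unused port of the corresponding wire $u$. Let $a'$ be the mean of that port vertex under $V_1$, so that $a'\ge a-3\epsilon\ge a/2$. Summing over the port gives a factor proportional to $1+a'\tanh(J)s_ux$, where $x$ is the visible spin. Set $\kappa=(a/2)\tanh b$, and choose $J\in(0,b]$ with $a'\tanh J=\kappa$.

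The signs $(s_u)$ now follow the Ising model on the wires. Given the signs, the visible spins are independent, with means $\kappa s_u$. Each terminal received at most one new edge, so the resulting CMRF is $(b,d)$-bounded. It has $\ell^{O(1)}$ vertices and is within $e^{-\ell}$ of $\mu_*$.
\end{proof}

\end{document}
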